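# Recovery of Sparse Probability Measures via the Fewest Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pilanci, El Ghaoui and Chandrasekaran recover a sparse probability measure on $n$ points by solving $n$ linear programs and keeping the sparsest answer. We determine how few programs suffice. Suppose that $m$ moments are observed, where $k\le m\le 2k-1$ and $n\ge 2k+1$, and that every $k$-sparse measure must be the unique solution of some program in a fixed list. The programs minimize polyhedral regularizers, which may depend on the moment matrix but not on the observations. We show that every matrix requires at least $2k-m$ programs, of whatever size, and that $2k-m$ programs suffice for almost every matrix. For power moments on generic doubly exponentially spaced nodes, each program needs only $O_k(n)$ variables and constraints, although its coefficients are very large. In contrast, if the regularizers must be linear, the fewest programs for power moments is $\Theta_k(n^{2k-m-1})$.

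## 1 Introduction

This paper is about lists of programs

$$\min_{x\in\Delta}\ R_i(x)\quad:\quad Ax=b,\qquad i=1,\dots,N, \tag{1}$$

where $\Delta$ is the probability simplex in $\mathbb R^n$ and $A\in\mathbb R^{m\times n}$. Each $R_i$ is a *polyhedral regularizer*, that is, a function
$$R(x)=\min_v\{c^T(x,v):B(x,v)\ge d\}$$
that is finite on $\Delta$. Hence each problem in (1) is a linear program. The regularizer has *size* $s$ if it uses at most $s$ auxiliary variables and $s$ constraints. It may depend on $A$, but not on $b$.

The list *recovers* $x$ if $x$ is the unique solution of at least one program when $b=Ax$. Let $\Delta_k$ be the set of probability vectors with at most $k$ nonzero entries. We ask for the shortest list that recovers all of $\Delta_k$. Throughout we assume
$$k\le m\le 2k-1,\qquad n\ge 2k+1 .$$

The question comes from Pilanci, El Ghaoui and Chandrasekaran [1], who take $N=n$ and $R_i(x)=-x_i$, and propose to keep the solution of least cardinality. Consider *power moments*, $A_{ij}=t_j^{\,i}$ with distinct real nodes $t_j$. Classical moment theory shows that feasibility alone identifies a $k$-sparse measure from $2k$ moments [2], [3], and that one linear objective does so from $2k-1$. The $n$ programs of [1] succeed with $2k-2$ (see Section 5). We show that, for generic nodes, two programs succeed with $2k-2$ moments and $k$ programs succeed with $k$ moments. Both counts are optimal.

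| Regularizers | Matrix | Fewest programs | Theorem |
|---|---|---|---|
| polyhedral, any size | every $A$ | at least $2k-m$ | 2.2 |
| polyhedral, any size | almost every $A$, or power moments on almost every set of nodes | $2k-m$ | 3.1 |
| polyhedral, size $O_k(n)$ | power moments on almost every set of nodes satisfying (7) | $2k-m$ | 4.1 |
| linear | power moments on any nodes | $\Theta_k(n^{2k-m-1})$ | 5.1 |

The closest earlier results count solutions rather than programs. List versions of sparse approximation were studied in [4]. The results of Brakensiek, Gopi and Makam [5] imply that a generic system has at most $m/(m+1-k)$ solutions in $\Delta_k$. The two counts can be far apart: when $m=\lceil 3k/2\rceil$ there are at most two solutions, yet $\lfloor k/2\rfloor$ programs are needed.

Our lower bound adapts the Borsuk–Ulam proof of the van Kampen–Flores theorem [6]. The main contribution is the matching construction, which uses the intersection formula of [5]. Its topological precedent is that a free involution of a $d$-dimensional compact metric space can be colored with $d+2$ closed sets [7]. Here, however, a fiber may have many points, and these can merge at several scales. The use of parametric linear programs to represent piecewise affine maps follows Hempel, Goulart and Lygeros [8].

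## 2 Optimizing over polyhedral regularizers

We first show how to pass between regularizers and continuous decoders. Unmarked norms are $\ell_\infty$ norms. We use Hoffman's bound [9]: for every matrix $B$ there is a constant $H$ such that, whenever $Bv\ge d$ is solvable, every $v$ lies within $H\|(d-Bv)_+\|$ of a solution.

Say that a map $F$ on a Euclidean space has *size* $s$ if there is a linear program
$$\operatorname{val}(u)=\min_v\{c^Tv: Bv\ge d+Eu\},$$
with at most $s$ variables and $s$ constraints, that has a unique solution $v(u)$ for every $u$, and $F(u)$ is an affine function of $(u,v(u))$. Affine maps have size 0. The absolute value, and the maximum or minimum of two numbers, have size 2.

**Proposition 2.1.** *Sizes add when maps are concatenated or composed. If $D:\mathbb R^m\to\mathbb R^n$ has size $s$, then some polyhedral regularizer of size $s+2n$ recovers every $x\in\Delta$ with $D(Ax)=x$.*

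*Proof.* By duality, val is a maximum of finitely many affine functions, so it is Lipschitz. Hoffman's bound for the system $Bv\ge d+Eu$, $c^Tv\le \operatorname{val}(u)$ gives a constant $\kappa>0$, independent of $u$, such that
$$c^Tv-\operatorname{val}(u)\ge\kappa\|v-v(u)\|$$
for all feasible $v$. Thus the minimizer does not move when we add to the objective a function of $v$ with Lipschitz constant below $\kappa$.

For concatenation, join the constraints and add the objectives. For composition, do the same but multiply the second objective by a small $\eta>0$. Minimizing out the second set of variables adds $\eta$ times a Lipschitz function of $v$, so the two programs are solved in the intended order.

Finally, write $D(b)=\ell(b,v(b))$ with $\ell$ affine, and set
$$R(x)=\min_v\{c^Tv+\eta\|x-\ell(Ax,v)\|: Bv\ge d+EAx\}.$$
For small $\eta$ this equals $\operatorname{val}(Ax)+\eta\|x-D(Ax)\|$. The first term is constant on the feasible set of (1). $\square$

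### 2.1 A lower bound on the number of programs

**Theorem 2.2.** *Let $A$ be arbitrary and $1\le N<2k-m$. For any continuous maps $D_1,\dots,D_N:A\Delta\to\mathbb R^n$ there is an $x\in\Delta_k$ with*
$$\|x-D_i(Ax)\|_1\ge1\quad\text{for all } i .$$
*In particular, no list of $N$ polyhedral regularizers recovers $\Delta_k$, or even a dense subset of it.*

*Proof.* Use only the first $2k+1$ coordinates. The set
$$\Sigma=\{h\in\mathbb R^{2k+1}:1^Th=0,\ \|h\|_1=2\}$$
is a centrally symmetric $(2k-1)$-sphere. For $h\in\Sigma$, the positive and negative parts $h^+,h^-$ lie in $\Delta$. Put $e_i(x)=\|x-D_i(Ax)\|_1$ and $g_i(h)=e_i(h^+)-e_i(h^-)$. The map
$$h\mapsto\big(Ah,\ \operatorname{median}(h),\ g_1(h)-g_N(h),\dots,g_{N-1}(h)-g_N(h)\big)$$
is continuous and odd, and has $m+N\le 2k-1$ coordinates. By the Borsuk–Ulam theorem it vanishes at some $h$.

Since the median is zero, $h^+$ and $h^-$ lie in $\Delta_k$. Since the $g_i(h)$ are all equal, a single index $i$ minimizes both $e_i(h^+)$ and $e_i(h^-)$. Since $Ah^+=Ah^-$, the triangle inequality gives $e_i(h^+)+e_i(h^-)\ge2$. One of $h^+,h^-$ is therefore the required $x$.

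Now take a program in (1). Its optimal value is Lipschitz on $A\Delta$. By Hoffman's bound, its compact convex set of solutions is Lipschitz in $b$ for the Hausdorff distance. Hence the solution of least Euclidean norm is a continuous function $D_i(b)$. The first statement, together with continuity, gives a nonempty relatively open subset of $\Delta_k$ on which every program fails. $\square$

## 3 Recovering a Sparse Measure with $2k-m$ Programs

Let $\bar A$ be $A$ with a row of ones added on top, and let $\bar b=(1,b)$. Let $W_S$ be the span of the columns of $\bar A$ indexed by $S$. Call $A$ *generic* if, for all $p$ and all sets $S_1,\dots,S_p$ of size at most $m+1$,

$$\dim\bigcap_{l=1}^pW_{S_l}=\max_{P_1\sqcup\dots\sqcup P_q=[p]}\ \Big(\sum_{j=1}^q\Big|\bigcap_{l\in P_j}S_l\Big|-(q-1)(m+1)\Big). \tag{2}$$

The case $p=1$ says that any $m+1$ columns are independent. By [5, Theorem 1.15 and Corollary 1.14], formula (2) holds for almost every $(m+1)\times n$ matrix, and for the Vandermonde matrix on almost every set of nodes. It is unaffected by rescaling columns. So almost every $A$ is generic, including almost surely the Gaussian matrices used in [1], and so is almost every power moment matrix.

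**Theorem 3.1.** *If $A$ is generic, then some list of $2k-m$ polyhedral regularizers recovers $\Delta_k$.*

Taking $k=m$ solves the minimum cardinality problem for every right-hand side.

**Corollary 3.2.** *Let $A$ be generic and $n\ge2m+1$. There are $m$ programs of the form (1) with the following property. For every feasible $b$, take a solution of each program and any vertex of $\{x\in\Delta:Ax=b\}$. The sparsest of these has minimum cardinality.*

Indeed, a minimizer with at most $m$ atoms is recovered. If there is none, every vertex is a minimizer, because a vertex has at most $m+1$ atoms.

From now on $N=2k-m$. We say that maps $X_1,\dots,X_J:\mathbb R^m\to\mathbb R^n$ *cover* $\Delta_k$ if every $x\in\Delta_k$ equals $X_a(Ax)$ for some $a$. The main step is to shorten any cover to length $N$.

**Proposition 3.3.** *Let $A$ be generic. If $J$ maps of size $s$ cover $\Delta_k$, then $N$ maps of size $Js+O_{J,k}(n)$ cover $\Delta_k$.*

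This implies Theorem 3.1. For each $k$-element set $S$, applying a left inverse of $\bar A_S$ to $\bar b$ gives an affine map that returns every probability vector supported on $S$. These maps cover $\Delta_k$, so Propositions 3.3 and 2.1 apply. The rest of this section proves Proposition 3.3.

### 3.1 Counting ties between sparse solutions

We will rank competing solutions by $N$ linear scores. The first lemma bounds the number of scores that can produce a tie.

**Lemma 3.4.** *There are linear functionals $\phi_1,\dots,\phi_N$, with $|\phi_i(u)|\le\|u\|$, that have the following property. Let $v_1,\dots,v_p$ be distinct real vectors with the same image under $\bar A$, where $p\ge2$. Suppose $v_l$ is supported in $S_l$ and $|S_l|\le k$. Suppose that for each $i\in T\subseteq[N]$, the functional $\phi_i$ takes the same value on two of the vectors. Then*
$$\sum_l|S_l|-\Big|\bigcap_lS_l\Big|\ \ge\ (p-1)(m+1)+|T|+1 .$$

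*Proof.* Let $\mathcal E$ be the space of all $p$-tuples that are supported in $S_1,\dots,S_p$ and have a common image under $\bar A$. It is isomorphic to $W=\bigcap_lW_{S_l}$.

Take a partition attaining the maximum in (2), and let $I_j=\bigcap_{l\in P_j}S_l$. The subspace $\bigcap_jW_{I_j}$ of $W$ has dimension at least $\sum_j|I_j|-(q-1)(m+1)=\dim W$, so it equals $W$. The common image of the $v_l$ therefore has a preimage supported in $I_j$. By independence of columns, that preimage equals $v_l$ for every $l\in P_j$. Since the $v_l$ are distinct, all parts are singletons, and
$$\dim\mathcal E=\sum_l|S_l|-(p-1)(m+1).$$

Now impose the ties on $\mathcal E$ in increasing order of $i$. Each tie is an equation $\phi_i(v_l-v_{l'})=0$, and the subspace obtained before it depends only on earlier functionals. If this subspace contains a tuple of distinct vectors, the equation lowers its dimension by one for almost every $\phi_i$. There are only countably many choices of supports, of $T$ and of tied pairs, so one choice of functionals works for all of them. We rescale it to have the required norms.

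The final subspace has dimension $\dim\mathcal E-|T|$. It contains the given tuple and all constant tuples supported in $\bigcap_l S_l$. Its dimension is therefore at least $|\bigcap_lS_l|+1$. $\square$

We also need an approximate version. Let $\rho_s(u)$ be the $s$-th largest absolute entry of $u$.

**Lemma 3.5.** *There is a constant $C$ with the following property. Let $2\le p\le J$, let $u_1,\dots,u_p\in\mathbb R^n$ and $b\in\mathbb R^m$, and put $\varepsilon_l=\|\bar Au_l-\bar b\|$. Let $\theta\ge0$, $s_0,\dots,s_p\in\{0,\dots,k\}$ and $T\subseteq[N]$. Suppose that*

- *(a) $\|u_l-u_{l'}\|>C\theta$ for all $l\ne l'$;*
- *(b) $\varepsilon_l\le\theta$ and $\rho_{s_l+1}(u_l)\le\theta$ for $l=1,\dots,p$;*
- *(c) either $s_0=0$ or $\rho_{s_0}(u_1)>\theta+\max_l\|u_l-u_1\|$;*
- *(d) for each $i\in T$ there are $l\ne l'$ with $|\phi_i(u_l)-\phi_i(u_{l'})|\le\theta$.*

*Then*
$$s_1+\dots+s_p-s_0\ \ge\ (p-1)(m+1)+|T|+1. \tag{3}$$

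*Proof.* Let $S_l$ index the entries of $u_l$ that exceed $\theta$ in absolute value. Then $|S_l|\le s_l$ by (b), and $|\bigcap_lS_l|\ge s_0$ by (c). The tuple $(u_l)$ satisfies, up to error $2\theta$, the homogeneous linear equations that prescribe these supports, a common image and the ties in (d).

There are finitely many such systems. So, for a suitable $C$, the tuple lies within $C\theta/2$ of an exact solution. By (a), the vectors of this solution are distinct, and Lemma 3.4 applies. $\square$

### 3.2 A selection scheme with $N$ rounds

We summarize the candidates $x_a=X_a(b)$ in a table whose dimension does not depend on $n$. Put
$$z_a=\Big(\big(\|x_a-x_{a'}\|\big)_{a'\le J},\ \big(\phi_i(x_a)\big)_{i\le N},\ \big(\rho_s(x_a)\big)_{s\le k+1}\Big),\qquad \varepsilon_a=\|\bar Ax_a-\bar b\|,$$
and let $w(b)=(z_a,\varepsilon_a)_{a\le J}$. No coordinate of $z_a-z_{a'}$ exceeds $\|x_a-x_{a'}\|$ in absolute value, and a distance coordinate attains this value. Hence
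$$\|z_a-z_{a'}\|=\|x_a-x_{a'}\|. \tag{4}$$

For any vector $z$ of this format, write $\phi_i(z)$ and $\rho_s(z)$ for the corresponding coordinates. Let $\Omega$ be the set of all tables $w=(z_a,\varepsilon_a)_{a\le J}$, whether or not they come from some $b$, such that:

- $\rho_1(z_a)\ge\dots\ge\rho_{k+1}(z_a)\ge0$ in every row;
- conditions (a)–(d) imply (3) whenever $p\ge 2$ rows $(z_a,\varepsilon_a)$ of $w$ are substituted for the $(u_l,\varepsilon_l)$.

By (4) and Lemma 3.5, every $w(b)$ lies in $\Omega$.

A *marked table* is a pair $\xi=(w,z)$, where $w\in\Omega$ and $z=z_a$ for some row with $\varepsilon_a=\rho_{k+1}(z_a)=0$. Given $L\ge1$, call two marked tables *neighbors* if
$$\|z-z'\|>L\|w-w'\|.$$
Let $U_0$ be the set of all marked tables. For $i=1,\dots,N$ define
$$F_i=\{\xi\in U_{i-1}:\phi_i(z)>\phi_i(z')\text{ for every neighbor }\xi'\in U_{i-1}\},\qquad U_i=U_{i-1}\setminus F_i .$$
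No two members of $F_i$ are neighbors. Thus $z$ is an $L$-Lipschitz function of $w$ on $F_i$.

**Lemma 3.6.** *For some $L$, the set $U_N$ is empty.*

*Proof.* Suppose not. We work with sequences of marked tables indexed by $L\to\infty$, and pass to subsequences freely. Call two sequences *separated* if $z\ne z'$ and $\|w-w'\|=o(\|z-z'\|)$. Say that $i$ is *tied* on such a pair if $|\phi_i(z)-\phi_i(z')|=o(\|z-z'\|)$.

*Step 1: each round yields a new sequence or a tie.* Start with a family $Q$ consisting of one sequence in $U_N$, and with $T=\emptyset$. We process $i=N,\dots,1$. At the start of round $i$, the members of $Q$ are pairwise separated and lie in $U_i$.

Let $\xi\in Q$ maximize $\phi_i$. Since $\xi\in U_{i-1}\setminus F_i$, it has a neighbor $\xi^*\in U_{i-1}$ with $\phi_i(z^*)\ge\phi_i(z)$. As $L\to\infty$, the sequence $\xi^*$ is separated from $\xi$. If it is separated from every member of $Q$, add it to $Q$.

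Otherwise, along a subsequence, some $\xi'\in Q\setminus\{\xi\}$ satisfies $\|z^*-z'\|=O(\|w^*-w'\|)$. Then
$$\|z^*-z'\|=O(\|w^*-w\|+\|w-w'\|)=o(\|z^*-z'\|+\|z-z'\|),$$
so $\|z^*-z'\|=o(\|z-z'\|)$. Consequently
$$0\le\phi_i(z)-\phi_i(z')\le\phi_i(z^*)-\phi_i(z')=o(\|z-z'\|).$$
Thus $i$ is tied on a pair in $Q$, and we add $i$ to $T$.

The first round enlarges $Q$. At the end, $r=|Q|$ therefore satisfies
$$r\ge2,\qquad r+|T|=N+1. \tag{5}$$

*Step 2: a bound on separated families.* Let $Q$ be any family of $r$ pairwise separated sequences, and let each $i\in T$ be tied on a chosen pair in $Q$. Let $\delta$ be the diameter of the set of their $z$-components, and let $s_0\in\{0,\dots,k\}$. If $r\ge2$ and $s_0\ge1$, assume that $\rho_{s_0}(z)/\delta\to\infty$ for every member. We claim that
$$rk-s_0\ \ge\ (r-1)(m+1)+|T|+\mathbf 1_{\{r\ge2\}}. \tag{6}$$

We use induction on $r$. The case $r=1$ is trivial. For $r\ge2$, pass to a subsequence on which the marked row indices are constant and all ratios $\|z-z'\|/\delta$ and $\rho_s(z)/\delta$ converge in $[0,\infty]$. The relation $\|z-z'\|=o(\delta)$ divides $Q$ into clusters $Q_1,\dots,Q_p$, with $p\ge2$.

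Let $s_l$ be the number of indices $s$ for which $\rho_s(z)/\delta$ has a nonzero limit on $Q_l$. This does not depend on the member chosen. Moreover $s_l\le k$ and $\rho_{s_l+1}(z)=o(\delta)$. Let $T_l$ consist of the ties whose pair lies inside $Q_l$, and let $T_0$ consist of the remaining ties. Each cluster has diameter $o(\delta)$, so the induction hypothesis applies to it with $s_l$ in place of $s_0$. It gives
$$|Q_l|k-s_l\ge(|Q_l|-1)(m+1)+|T_l| .$$

Choose a representative $(w^l,z^l)$ of each cluster, marked in row $a_l$. By separation, $\|w^l-w^1\|=o(\delta)$. Hence row $a_l$ of the single table $w^1$ lies within $o(\delta)$ of $(z^l,0)$. These $p$ rows are at mutual distances of order $\delta$. For a suitable $\theta=o(\delta)$ and large $L$, they satisfy (a)–(d) with the integers $s_0,\dots,s_p$ and the set $T_0$. Since $w^1\in\Omega$,
$$s_1+\dots+s_p-s_0\ge(p-1)(m+1)+|T_0|+1 .$$
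Adding the inequalities for the clusters gives (6).

*Step 3: the contradiction.* Apply (6), with $s_0=0$, to the family of Step 1. By (5) we get $rk\ge(r-1)m+N+1$. Since $m\ge k$ and $r\ge2$,
$$N+1\le m-r(m-k)\le 2k-m=N,$$
which is impossible. $\square$

### 3.3 Constructing the decoders

*Proof of Proposition 3.3.* Fix $L$ as in Lemma 3.6. Extend the Lipschitz function on $F_i$ by McShane's formula [10],
$$G_i(w)=\inf_{(w',z')\in F_i}\big(z'+L\|w-w'\|\mathbf 1\big),$$
where the infimum is taken coordinatewise. If $F_i$ is empty, put $G_i=0$. Then $G_i$ is finite and Lipschitz, and $G_i(w)=z$ for $(w,z)\in F_i$.

The graph of $G_i$ is defined from linear inequalities by a first-order formula whose length is bounded in terms of $J$ and $k$. The constants $C$ and $L$ occur only as coefficients. Fourier–Motzkin elimination therefore shows that $G_i$ is piecewise affine with $O_{J,k}(1)$ pieces. A continuous piecewise affine function is a maximum of minima of its affine pieces [11]. Hence $G_i$ has size $O_{J,k}(1)$.

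Now define, again coordinatewise,
$$D_i(b)=\min_{a\le J}\Big(x_a+\|z_a-G_i(w(b))\|\,\mathbf 1\Big).$$
Let $x\in\Delta_k$ and $b=Ax$. Then $x=x_a$ for some $a$, and $(w(b),z_a)$ is a marked table. It belongs to some $F_i$, so $G_i(w(b))=z_a$. By (4), term $a'$ of the minimum is $x_{a'}+\|x_{a'}-x\|\mathbf 1\ge x$, with equality for $a'=a$. Thus $D_i(b)=x$.

The candidates have total size $Js$. The distances and the final minimum take $O(J^2n)$ comparisons. The $k+1$ largest absolute entries of a candidate take $O(kn)$ comparisons, by $k+1$ passes of bubble sort. Everything else has size $O_{J,k}(1)$. $\square$

## 4 Programs of Linear Size

The proof of Theorem 3.1 starts from one candidate for each support, so its programs are large. For widely spaced nodes, the number of candidates can be made independent of $n$.

**Theorem 4.1.** *Let $A$ be the power moment matrix on nodes satisfying*
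$$k8^j\le\log_2t_j\le k8^j+1,\qquad j=1,\dots,n. \tag{7}$$
*For almost every such choice of nodes, $\Delta_k$ is recovered by $2k-m$ polyhedral regularizers of size $O_k(n)$.*

Let $V=(t_j^{\,h})$, $0\le h\le2k$, be the longer Vandermonde matrix. Each candidate first predicts the missing moments and then inverts $V$. The prediction uses the annihilating polynomial of Prony's method.

**Lemma 4.2.** *Assume (7). For $0\le\ell\le k$ there are at most $(\ell!)^2$ maps $\mathbb R^{\ell+1}\to\mathbb R^{2k+1}$, of size $O_k(n)$, with the following property. For every real vector $x$ with at most $\ell$ nonzero entries, one of them sends $(y_0,\dots,y_\ell)$ to $y=Vx$.*

*Proof.* For $\ell=0$ use the zero map. For $\ell\ge1$ we build one map for each pair $0\le i<i'\le\ell$ and each map of level $\ell-1$. There are at most $\ell^2$ pairs.

Put $\alpha_j=2^{k8^j/2}$ and $\beta_j=2^{2k8^j}$, and define
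$$\gamma_j=\max\big\{0,\ \min\big(|y_{i'}|-\alpha_j|y_i|,\ \beta_j|y_i|-|y_{i'}|\big)\big\},$$
$$\mu(u)=\sum_{j=1}^n\max\{-\Lambda\gamma_j,\ \min(t_ju,\Lambda\gamma_j)\},$$
where $\Lambda$ is a large constant. The intervals $(\alpha_j,\beta_j)$ are disjoint, so at most one $\gamma_j$ is positive. The map performs three steps:

1. Compute $y'_h=y_{h+1}-\mu(y_h)$ for $0\le h<\ell$.
2. Extend $y'$ by the chosen map of level $\ell-1$.
3. Compute $y_{h+1}=y'_h+\mu(y_h)$ for $h=\ell,\dots,2k-1$.

This adds $O(kn)$ to the size. Every map sends $0$ to $0$.

Now let $x\ne0$ be supported in a set $S$ of size $\ell$, with nodes $\tau_1<\dots<\tau_\ell$. Write $\prod_h(t-\tau_h)=\sum_hp_ht^h$. Then
$$\sum_{h=0}^\ell p_hy_h=0,\qquad 1\le\frac{|p_h|}{\tau_{h+1}\cdots\tau_\ell}\le2^\ell .$$
The largest term $|p_hy_h|$ is nonzero, and another term is within a factor $\ell$ of it. Let $i<i'$ index these two terms. By independence of Vandermonde columns, $|y_i|\ge\kappa\|x\|$ for a constant $\kappa>0$ that depends only on $k$ and the nodes. Also
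$$\Big|\log_2|y_{i'}/y_i|-\sum_{h=i+1}^{i'}\log_2\tau_h\Big|\le \ell+\log_2\ell\le2k .$$

Let $t_j=\tau_{i'}$. By (7),
$$k8^j-2k\le\log_2|y_{i'}/y_i|\le\tfrac87k8^j+3k .$$
Thus the ratio lies in $[\alpha_j+1,\beta_j-1]$, and $\gamma_j\ge|y_i|\ge\kappa\|x\|$. For $\Lambda$ large enough, independently of $x$, it follows that $\mu(y_h)=t_jy_h$ for all $h\le2k$.

The numbers $y_{h+1}-t_jy_h$ are the moments of the vector with entries $(t_{j'}-t_j)x_{j'}$. Since $j\in S$, this vector has at most $\ell-1$ nonzero entries. Some map of level $\ell-1$ therefore extends its moments correctly, and step 3 returns $Vx$. $\square$

**Lemma 4.3.** *There is a map $\Pi$ of size $O(n)$ with $\Pi(Vx)=x$ for all $x\in\Delta_k$.*

*Proof.* Let $\Pi(y)$ be the $u$-part of the solution of
$$\min_{u\in\Delta,\ \sigma}\ \sigma+g^Tu\quad:\quad\|Vu-y\|\le\sigma .$$
The optimal face is nonempty and bounded. The edge directions of the feasible polyhedron belong to a finite set that does not depend on $y$. For almost every $g$, none of them is orthogonal to the objective, so the solution is unique for every $y$.

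Let $x\in\Delta_k$ and $y=Vx$. Any $u\in\Delta$ with $Vu=y$ integrates $\prod_{j:x_j>0}(t-t_j)^2$ to zero. It is then supported in the support of $x$, and so equals $x$. Hoffman's bound gives $\|Vu-y\|\ge\kappa\|u-x\|$ on $\Delta$, with $\kappa>0$ independent of $x$. It suffices to choose $g$ with $\|g\|_1<\kappa$. $\square$

*Proof of Theorem 4.1.* Apply the maps of Lemma 4.2, with $\ell=k$, to $(1,b_1,\dots,b_k)$, and follow each by $\Pi$. This gives at most $(k!)^2$ maps of size $O_k(n)$ that cover $\Delta_k$. Almost every choice of nodes makes $A$ generic, so Propositions 3.3 and 2.1 complete the proof. $\square$

## 5 Comparison with Linear Objectives

The regularizers of [1] are linear, and they recover $\Delta_k$ from $2k-2$ power moments by a classical argument [2]. Let $x$ have support $S$ and let $i\in S$. Integrating $\prod_{j\in S\setminus\{i\}}(t-t_j)^2$ shows that every feasible $u$ has $u_i\le x_i$, with equality only if $u=x$.

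The next theorem shows that order $n$ linear objectives are necessary at this point, and that each further moment saved costs another factor of $n$.

**Theorem 5.1.** *Let $A$ be the power moment matrix on any nodes $t_1<\dots<t_n$, and put $r=2k-m-1$. The shortest list of linear regularizers that recovers $\Delta_k$ has length between $c_kn^r$ and $\binom nr$, where $c_k>0$ depends only on $k$.*

*Proof.* *Upper bound.* For each $r$-element set $G$, take the cost vector
$$c_j=t_j^{m+1}+\Lambda\,\mathbf 1_{\{j\notin G,\ j<\max G\}},$$
omitting the second term if $r=0$. Let $x$ be supported in a $k$-element set $S$, and let $G$ consist of the $r$ smallest elements of $S$. The polynomial
$$q(t)=\prod_{j\in G}(t-t_j)\prod_{j\in S\setminus G}(t-t_j)^2$$
is monic of degree $m+1$. Replacing $t_j^{m+1}$ by $q(t_j)$ therefore changes the objective by a constant on the feasible set. For large $\Lambda$, the new costs vanish on $S$ and are positive elsewhere. So $x$ is the unique solution.

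*Lower bound.* Take $k$ consecutive blocks of $\nu=\lfloor n/k\rfloor$ nodes. Number the nodes of block $h$ by $1,\dots,\nu$, in increasing order if $h$ is even and in decreasing order if $h$ is odd. A word $\sigma\in[\nu]^k$ selects a support with one node in each block.

Put $e=m+1-k$. The tuple of sums $\sum_hh^l\sigma_h$, $0\le l<e$, takes $O_k(\nu^e)$ values. Hence $\Omega_k(\nu^{k-e})=\Omega_k(n^r)$ words share the same tuple. Let $\sigma\ne\sigma'$ be two of them, with supports $S,S'$. It suffices to show that no linear objective recovers the uniform measures $x,x'$ on both supports.

The vector $\sigma'-\sigma$ is orthogonal to every polynomial in $h$ of degree less than $e$. It therefore has strictly alternating signs at some $h_0<\dots<h_e$. Form an increasing sequence of $k+e+1=m+2$ nodes by taking both selected nodes in each block $h_l$, and one selected node in every other block.

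The first node of block $h_l$ has position $h_l+l$ in this sequence. It belongs to $S$ exactly when $(-1)^{h_l}(\sigma'_{h_l}-\sigma_{h_l})>0$, and this sign is $\pm(-1)^{h_l+l}$ with the same choice of $\pm$ for all $l$. We can thus choose the nodes in the other blocks so that the sequence is drawn alternately from $S$ and $S'$.

The kernel of $\bar A$ contains a vector $u$ supported on these $m+2$ nodes with alternating signs. Orient it so that its positive entries lie in $S$ and its negative entries in $S'$. For small $\eta>0$, both $x-\eta u$ and $x'+\eta u$ lie in $\Delta$. Recovery of $x$ by a cost vector $c$ requires $c^Tu<0$, while recovery of $x'$ requires $c^Tu>0$. $\square$

## 6 Conclusions and Future Directions

For generic matrices, in the range $k\le m\le2k-1$ and $n\ge2k+1$, each additional polyhedral program saves exactly one moment. For generic power moments, polyhedral regularizers reduce the length of the list from $\Theta_k(n^r)$ to $r+1$, where $r=2k-m-1$. On the nodes (7), the programs still have size linear in $n$ for fixed $k$.

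These results count programs, variables and constraints. The nodes (7) have exponentially many bits, and the dependence on $k$ passes through quantifier elimination. We make no claim of polynomial running time or good conditioning.

Two questions remain. Can $2k-m$ programs have size and coefficient length polynomial in both $n$ and $k$ for some matrix? Does the lower bound of Theorem 5.1 hold for every matrix?
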